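# A SHORT PROOF OF THE REGRET BOUND FOR MULTI-ARMED BANDITS IN MULTI-AGENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shahrampour, Rakhlin and Jadbabaie introduced `d-UER`, a bandit algorithm in which the agents of a fixed, connected, undirected network share reward estimates and choose a common arm by vote. For independent rewards in $[0,1]$ and a suitably large confidence parameter, they bounded its regret by a logarithm of the horizon plus a network penalty. This note gives a short, self-contained proof of their theorem, for the same algorithm and under the same assumptions. Probability enters only through Hoeffding's inequality for an ordinary sample mean. The network enters only through a deterministic fact: each play of an arm creates a bounded total amount of disagreement among the agents. The resulting penalty is smaller than the original one, as it carries neither the extra factor of the number of arms nor the logarithm of the inverse gap.

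*Index Terms*— Multi-armed bandits, running consensus, upper confidence bounds, regret analysis.

## 1. INTRODUCTION

In a stochastic multi-armed bandit, a learner repeatedly picks one of $K$ arms and sees the reward of that arm alone. The `UCB1` rule [1] achieves logarithmic regret by being *optimistic*: with high probability, its index for the best arm lies above the mean of that arm. An inferior arm is therefore abandoned once its confidence interval is short.

Shahrampour, Rakhlin and Jadbabaie [2] extended this rule to $N$ agents who value the arms differently and seek the arm that is best on average. In their algorithm, Distributed Upper Estimated Reward (`d-UER`), each agent mixes its reward totals with those of its neighbors and votes for an arm. The winning arm is played by everyone. Their main result [2, Theorem 2] bounds the regret of this procedure.

Two features complicate the analysis. First, an agent's estimate is a weighted sum of rewards, and the weights depend on the random times at which the arm was played. Second, recent rewards have not yet spread through the network. The resulting bias can exceed the confidence width, so optimism can fail.

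We handle both by comparing every agent, pathwise, with a central observer who sees all the collected rewards. The observer holds a plain sample mean. If that mean is accurate and a well-sampled inferior arm still gets a vote, then some agent disagrees substantially with the observer about the *best* arm. This is possible only while the best arm has had few plays. Since each play creates a bounded total amount of disagreement, there are few such rounds. The argument needs no variance or tail bound for an individual agent's estimate, no counting of votes, and no waiting period for rewards to mix.

**Related Work:** The proof of the theorem in [2] is deferred to a separate appendix, which we could not obtain. We therefore cannot compare the two arguments line by line, and we know of no other proof. The constants $dE_1,dE_2$ and the sampling threshold below are taken from the statement in [2], and the count of inferior plays follows the scheme of [1].

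The closest analyses concern different algorithms. Landgren, Srivastava and Leonard [3] study running consensus [4] when the agents have identical reward distributions. They compare each agent's *play counts* with centralized counts deterministically, and treat the reward estimates by a spectral variance calculation. We apply the deterministic comparison to the rewards themselves. Martínez-Rubio, Kanade and Rebeschini [5] simplify the analysis of that setting with an algorithm that withholds rewards until they have mixed, which `d-UER` does not do. Gossip algorithms for agent-dependent rewards appear in [6, 7]. In particular, [7] also separates sampling error from consensus error, and adds a term for the latter to the confidence radius.

The mixing sum in our Lemma 1 is a form of [2, Lemma 1]. We prove it by the usual split at the mixing time, as in [8]. Summing the disagreement play by play resembles a familiar step in delayed bandits, where the outstanding observations add up to the total delay (see, e.g., [9]).

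**Notation**

| Symbol | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\mathbf 1\{\cdot\}$, $\mathbb 1$ | Indicator of an event, all-ones vector |
| $x(i)$, $\bar x$ | Entry $i$ of the vector $x$, average of its entries |
| $\log$ | Natural logarithm |

## 2. PROBLEM FORMULATION

The model is that of [2]. If arm $k\in[K]$ is played in round $t$, agent $i\in[N]$ observes a reward $X_{i,t}(k)\in[0,1]$. The rewards are independent across agents, arms and rounds. The law of $X_{i,t}(k)$ does not depend on $t$, and its mean is $\mu_i(k)$. Put
$$
\mu(k):=\frac1N\sum_{i=1}^N\mu_i(k),\qquad \Delta_{1,k}:=\mu(1)-\mu(k),
$$
where arm $1$ maximizes $\mu$, so that $0\le\Delta_{1,k}\le1$.

Every arm is played once for initialization, after which the network plays arms $I_1,I_2,\dots$. Let $n_t(k):=1+\sum_{s=1}^t\mathbf 1\{I_s=k\}$. The regret is
$$
\mathbf R_T:=T\mu(1)-\sum_{t=1}^T\mathbb E[\mu(I_t)]\ \le\ \sum_{k=2}^K\Delta_{1,k}\,\mathbb E[n_T(k)].\tag{1}
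$$
We bound the right-hand side, so the result also holds if the initial plays are charged.

**Network Structure:** Communication is described by a symmetric, doubly stochastic $N\times N$ matrix $W$ with positive diagonal and connected graph. Let $\sigma=\sigma_2(W)$ be its second largest singular value, with $\sigma:=0$ if $N=1$. The Perron–Frobenius and spectral theorems give $\sigma<1$ and
$$
\|W^sx-\bar x\mathbb 1\|_2\le\sigma^s\|x-\bar x\mathbb 1\|_2\qquad(x\in\mathbb R^N,\ s=0,1,\dots).\tag{2}
$$
The network constants of [2] are
$$
dE_2:=\frac{\log N}{\log(1/\sigma)},\qquad dE_1:=\frac2{1-\sigma}+dE_2 .
$$
When $\sigma=0$, we read $dE_2=0$ and $\sigma^0=1$. We write $D:=dE_1/2\ge1$.

## 3. REGRET OF DISTRIBUTED UPPER ESTIMATED REWARD

We first recall the algorithm.

> **Algorithm 1** (`d-UER` [2], with parameter $d$)
>
> Set $\phi_{i,0}=0\in\mathbb R^K$, and let $\psi_{i,1}(k)$ be the reward of agent $i$ from the initial play of arm $k$. In round $t=1,2,\dots$:
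>
> 1. Each agent $i$ computes $\phi_{i,t}=\sum_{j}[W]_{ij}\phi_{j,t-1}+\psi_{i,t}$.
> 2. It votes for an arm $k$ maximizing $\dfrac{\phi_{i,t}(k)}{n_{t-1}(k)}+C_t(k)$, where
> $$C_t(k)=\sqrt{2\log t\left(\frac1{Nn_{t-1}(k)}+\frac{2d}{n_{t-1}^2(k)}\right)}.$$
> 3. An arm $I_t$ with the most votes is played, and $\psi_{i,t+1}(k)=X_{i,t}(k)\mathbf 1\{I_t=k\}$.

Ties may be broken by any rule that does not use unobserved rewards. Define the central observer's total and the *disagreement* about arm $k$ by
$$
S_t(k):=\frac1N\sum_{\tau=1}^t\sum_{j=1}^N\psi_{j,\tau}(k),\qquad
e_t(k):=\max_{i\in[N]}\big|\phi_{i,t}(k)-S_t(k)\big| .
$$
The next lemma holds for every sequence of plays and rewards.

**Lemma 1.** *For every arm $k$ and every $t\ge1$,*
$$
e_t(k)\le D\qquad\text{and}\qquad\sum_{s=1}^te_s(k)\le D\,n_{t-1}(k).
$$

*Proof.* For $x\in[0,1]^N$, both $(W^sx)(i)$ and $\bar x$ lie in $[0,1]$. Together with (2), this gives
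$$
|(W^sx)(i)-\bar x|\le\varepsilon_s:=\min\{1,\sqrt N\sigma^s\}.
$$
If $\sigma=0$, then $\sum_{s\ge0}\varepsilon_s=1=D$. Otherwise let $h=dE_2/2$, so that $\sqrt N\sigma^h=1$, and let $\theta=\lceil h\rceil-h$. Splitting the sum at $\lceil h\rceil$ and using Bernoulli's inequality $\sigma^\theta\le1-\theta(1-\sigma)$, we get
$$
\sum_{s\ge0}\varepsilon_s\le h+\theta+\frac{\sigma^\theta}{1-\sigma}\le h+\frac1{1-\sigma}=D.
$$

Now let $x_\tau=(\psi_{j,\tau}(k))_{j\in[N]}$. Unrolling the update gives $\phi_{i,s}(k)=\sum_{\tau\le s}(W^{s-\tau}x_\tau)(i)$, while $S_s(k)=\sum_{\tau\le s}\bar x_\tau$. Hence
$$
e_s(k)\le\sum_{\tau\le s:\ x_\tau\ne0}\varepsilon_{s-\tau}\le D.
$$
When the middle expression is summed over $s\le t$, each nonzero $x_\tau$ contributes at most $D$. At most $n_{t-1}(k)$ of the vectors $x_1,\dots,x_t$ are nonzero. □

**Theorem 2.** *In the model of Section 2, if $d\ge dE_1$, then for every $T\ge1$ the regret of* `d-UER` *satisfies*
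$$
\mathbf R_T\le\sum_{k:\,\Delta_{1,k}>0}\left(4\max\left\{\frac{12\log T}{N\Delta_{1,k}},\,Nd\right\}+3\,dE_1dE_2+4\Delta_{1,k}\right).\tag{3}
$$
*In particular, the bound of* [2, Theorem 2] *holds:*
$$
\mathbf R_T\le\sum_{k=2}^K4\max\left\{\frac{12\log T}{N\Delta_{1,k}},\,Nd\right\}
+K\sum_{k=2}^K\left(2.5\Big(1+\log\frac4{\Delta_{1,k}}\Big)dE_1dE_2+\frac{2\pi^2}3\Delta_{1,k}\right),\tag{4}
$$
*where arms with zero gap may be left out of the sums.*

*Proof.* Fix an arm $k$ with $\Delta:=\Delta_{1,k}>0$, and put
$$
\ell:=\max\left\{\frac{48\log T}{N\Delta^2},\ \frac{4Nd}{\Delta}\right\}.
$$

*Step 1: The observer is rarely wrong.* Call a round $t\ge2$ *accurate* if
$$
\left|\frac{S_t(a)}{n_{t-1}(a)}-\mu(a)\right|\le C_t(a)-\frac1{n_{t-1}(a)}\qquad\text{for both }a\in\{1,k\}.
$$
Each arm is chosen before its rewards are seen. We may therefore draw an i.i.d. sequence of reward vectors for each arm in advance and reveal one vector per play [10, Section 4.6]. When $n_{t-1}(a)=n$, the ratio $S_t(a)/n$ is the average of the $Nn$ entries of the first $n$ vectors of arm $a$.

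For fixed $n$, this is an average of $Nn$ independent variables in $[0,1]$, and its mean is $\mu(a)$. By Hoeffding's inequality [11], it deviates from $\mu(a)$ by more than $r:=\sqrt{3\log t/(2Nn)}$ with probability at most $2\exp(-2Nnr^2)=2t^{-3}$. Moreover, since $d\log t\ge2\log2>1$,
$$
\Big(r+\frac1n\Big)^2\le\frac43r^2+\frac4{n^2}\le2\log t\left(\frac1{Nn}+\frac{2d}{n^2}\right),
$$
so $r\le C_t(a)-1/n$ when $n_{t-1}(a)=n$. A union bound over the two arms and over $n\in[t]$ shows that round $t$ is inaccurate with probability at most $4t^{-2}$.

*Step 2: A late mistake forces disagreement about the best arm.* Let $\mathcal B$ be the set of accurate rounds $t\le T$ with $I_t=k$ and $n_{t-1}(k)>\ell$. Take $t\in\mathcal B$, and write $n=n_{t-1}(k)$ and $m=n_{t-1}(1)$. From $n>\ell$ and $e_t(k)\le D\le d/2$,
$$
C_t(k)^2=\frac{2\log t}{Nn}\Big(1+\frac{2Nd}n\Big)\le\frac{\Delta^2}{24}\cdot\frac32=\frac{\Delta^2}{16},
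\qquad \frac{e_t(k)}n\le\frac\Delta8 .
$$
Some agent $i$ voted for $k$. Accuracy and this vote give
$$
\mu(1)-\frac{e_t(1)-1}m\ \le\ \frac{\phi_{i,t}(1)}m+C_t(1)\ \le\ \frac{\phi_{i,t}(k)}n+C_t(k)\ \le\ \mu(k)+2C_t(k)+\frac{e_t(k)}n .
$$
The right-hand side is at most $\mu(k)+5\Delta/8\le\mu(1)-\Delta/3$. Therefore
$$
e_t(1)\ \ge\ 1+\frac\Delta3\,n_{t-1}(1)\qquad\text{for every }t\in\mathcal B.\tag{5}
$$

*Step 3: There are few late mistakes.* Suppose $\mathcal B$ is nonempty, and let $t$ be its last round. As $e_t(1)\le D$, inequality (5) gives $n_{t-1}(1)\le3(D-1)/\Delta$. It also gives $e_s(1)\ge1$ for all $s\in\mathcal B$. By Lemma 1,
$$
|\mathcal B|\ \le\ \sum_{s=1}^te_s(1)\ \le\ D\,n_{t-1}(1)\ \le\ \frac{3D(D-1)}\Delta\ \le\ \frac{3\,dE_1dE_2}\Delta .
$$
The last step uses $D-1\le2\,dE_2$. Both sides of this vanish if $\sigma=0$. Otherwise $N\ge2$, and
$$
D-1=\frac\sigma{1-\sigma}+\frac{dE_2}2\le\frac1{\log(1/\sigma)}+\frac{dE_2}2\le\Big(\frac1{\log2}+\frac12\Big)dE_2\le2\,dE_2 .
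$$

*Conclusion.* At most $\ell$ rounds have $I_t=k$ and $n_{t-1}(k)\le\ell$. Any other round $t\le T$ with $I_t=k$ has $t\ge2$, and is either inaccurate or in $\mathcal B$. Including the initial play,
$$
\mathbb E[n_T(k)]\le1+\ell+\sum_{t\ge2}\frac4{t^2}+\mathbb E|\mathcal B|\le\ell+4+\mathbb E|\mathcal B|.\tag{6}
$$
Substituting in (1) proves (3). Finally, (3) implies (4) term by term, because $2.5(1+\log4)>3$ and $2\pi^2/3>4$. □

## 4. FURTHER REMARKS

Neither remark below is needed for Theorem 2.

### 4.1. The Impact of Spectral Gap

Using (5) at every round of $\mathcal B$ gives a smaller penalty.

**Corollary 3.** *Under the assumptions of Theorem 2, the term $3\,dE_1dE_2$ in* (3) *may be replaced by $\frac32\,dE_1\log(dE_1/2)$.*

*Proof.* List $\mathcal B$ as $t_1<\dots<t_J$. Put $c=\Delta/(3D)$ and $u_j=1+c\sum_{p=1}^je_{t_p}(1)$, so $u_0=1$. For $j\ge1$, Lemma 1 and (5) give
$$
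u_j\le1+\frac\Delta3\,n_{t_j-1}(1)\le e_{t_j}(1)\le D .
$$
Hence $u_{j-1}=u_j-c\,e_{t_j}(1)\le(1-c)u_j$, and so $1\le(1-c)^JD\le\exp(-cJ)D$. Thus $|\mathcal B|\le3D\log D/\Delta$, which we insert in (6). □

Let $\gamma=1-\sigma$ be the spectral gap, so that $dE_1\le(2+\log N)/\gamma$. Fix $N\ge2$ and take $d=dE_1$. As $\gamma\to0$, the horizon-independent terms in Corollary 3 are $O(\gamma^{-1}\log\gamma^{-1})$ per arm, whereas those in (4) are of order $\gamma^{-2}$.

### 4.2. The Role of Independence

The model of [2] assumes independent rewards, and the theorem there also displays the consequence that they are uncorrelated. That consequence alone would not imply (4), as the following example shows.

Take $N=1023$, $W=\frac1N\mathbb 1\mathbb 1^\top$, $d=2$ and $K=2$. Arm 2 always pays $1/4$. At each play of arm 1, draw ten fresh fair bits and pay the agents the parities of their $1023$ nonempty subsets. These rewards are pairwise independent with mean $1/2$.

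Let $m=\lceil64\log T/N\rceil$. With probability $1024^{-m}$, the first $m$ reward vectors of arm 1 vanish. On this event and for large $T$, once arm 1 has had $m$ plays, its index up to time $T$ is at most $(1/32+8\log T/m^2)^{1/2}<1/4$, so it is not played again. Hence $\mathbf R_T\ge1024^{-m}(T-m)/4=\Omega(\sqrt T)$, since $64\log(1024)/1023<1/2$.
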